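\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\prob}{\mathbb{P}_N}
\newcommand{\qrob}{\mathbb{Q}_N}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Supports of Gibbs ensembles of three or more projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Gibbs ensembles of $n\ge3$ random projections with continuous potentials, that is, potentials in the universal $C^*$-algebra, under a rank condition that holds for ranks $N/2$. Every tracial state of finite free entropy is the unique equilibrium state of such a potential. Along any sequence of dimensions on which this entropy is a limit, we classify the large deviation principles that the supports can then obey at speeds below $N^2$. For a generic potential the limiting support is that of the universal algebra. For three projections of trace $1/2$, some equilibrium state has no strongly convergent matrix model.
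\end{abstract}
\maketitle

\section{Introduction}

Let $P_1,\dots,P_n$ be random $N\times N$ projections whose density is proportional to $\exp(-N\Tr V(P_1,\dots,P_n))$. When $n=2$, the model is a log-gas for the eigenvalues of $P_1P_2P_1$, and $V=0$ gives a Jacobi ensemble. Hiai--Petz \cite{HP} found its large deviations at speed $N^2$. Ozeki \cite{Ozeki}, using Guionnet's argument for $\beta$-ensembles \cite[Theorem 4.8]{Guionnet}, found those of its support. The speed is $N$, and the rate function is an effective potential computed from the equilibrium measure.

For several matrices, the support is the family of the norms of all noncommutative polynomials, and its convergence to the support of the limit distribution is strong convergence. This holds for independent projections by Collins--Male \cite{CM}, and for a class of convex multi-matrix models by Jekel--Nikitopoulos--Parraud \cite{JNP}. Large deviations at speed $N$ are known for the supports of independent Haar unitaries (Austin \cite{Austin}) and for the largest eigenvalue of a polynomial in Gaussian matrices (Guionnet--Husson--Reker \cite{GHR}). These results concern independent or convex models, whereas the log-gas argument needs no convexity.

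We determine what happens for $n\ge3$ when $V$ is an arbitrary \emph{continuous} potential, namely a norm limit of self-adjoint polynomials. We assume that the normalized ranks converge to numbers $\alpha_i\in(0,1)$ with $\sum_i\min\{\alpha_i,1-\alpha_i\}>1$. The answer is very different from the Jacobi case. Theorem \ref{main} says the following.
\begin{itemize}
\item A tracial state $\tau$ is the unique equilibrium state of some potential if and only if its free entropy is finite.
\item Work along dimensions on which this entropy is a limit; such a subsequence always exists. Then every unitarily invariant ensemble that converges to $\tau$, and whose density has the exponential order given by the entropy, is asymptotically a single-trace Gibbs ensemble in total variation.
\item Along the same dimensions, every speed $1\ll s_N\ll N^2$ and every rate function for the support occurs with equilibrium state $\tau$, subject to exactly one constraint. The rate can be finite only where the norm-microstates have the full entropy of $\tau$.
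\end{itemize}
For free projections no subsequence is needed and the constraint is explicit (Section \ref{sec-free}). For example, an arbitrarily small potential on three projections can replace the effective potential of $P_1P_2P_1$ by any lower semicontinuous function that vanishes on the free spectrum, without changing the equilibrium state. In Section \ref{sec-generic} we show that a generic potential closes every spectral gap that is not present in the universal algebra. In Section \ref{sec-nonMF} we give an equilibrium state of three projections to which no sequence of matrices converges strongly.

The proof starts from an estimate for the Jacobi ensemble. It shows that almost every tuple of matrices, as well as every state of finite entropy, gives an extreme point of the simplex of traces. Edwards' separation theorem then lets us prescribe a potential on all these points at once. This use of simplex theory is familiar in statistical mechanics and ergodic theory \cite{Israel,Phelps,Jenkinson}. In free probability, pressure and equilibrium states go back to Hiai \cite{Hiai} and Hiai--Ueda \cite{HU}, and the role of extreme traces to Voiculescu \cite{V96} and Biane--Dabrowski \cite{BD}. The additional point here is that the matrices themselves are extreme, which gives control far below the scale $N^2$. The potentials that we construct need not be polynomials, and we do not classify the behavior of polynomial ones.

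\section{Gibbs ensembles of projections}

Let $\A$ be the universal unital $C^*$-algebra generated by $n$ projections $p_1,\dots,p_n$. For $a\in\A$ and an $n$-tuple $x$ of projections in a unital $C^*$-algebra, $a(x)$ denotes the image of $a$ under $p_i\mapsto x_i$. Since polynomials are dense, $a(x)$ is uniformly norm continuous in $x$. We write $\tr=N^{-1}\Tr$ and $\|A\|_2=\tr(A^*A)^{1/2}$ on $M_N(\C)$, and $G(N,k)$ for the set of rank $k$ projections. Let $\gamma_N$ be the product of the invariant probability measures on
\[
\Omega_N:=G(N,k_1(N))\times\dots\times G(N,k_n(N)).
\]
Our standing assumption is
\begin{equation}\label{assumption}
k_i(N)/N\to\alpha_i\in(0,1),\qquad \sum_{i=1}^n\min\{\alpha_i,1-\alpha_i\}>1 .
\end{equation}
It forces $n\ge3$. For $X=(P_1,\dots,P_n)\in\Omega_N$ put $\tau_X(a):=\tr a(X)$.

\begin{definition}
A \emph{potential} is a self-adjoint element $V\in\A$. Its \emph{Gibbs ensemble} is the probability measure
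\[
\prob^V(dX):=\frac1{Z_N(V)}\exp\big(-N^2\tau_X(V)\big)\,\gamma_N(dX).
\]
\end{definition}

\begin{remark}{\textup(Jacobi ensemble\textup)}
Fix $E\in G(N,m)$ and let $P$ be uniform in $G(N,k)$, where $1\le k,m\le N-1$. Almost surely $EPE$ has $r=\min\{k,m,N-k,N-m\}$ eigenvalues in $(0,1)$. Their density is proportional to
\begin{equation}\label{jacobi}
\prod_{j=1}^r x_j^{\kappa}(1-x_j)^{\lambda}\prod_{i<j}(x_i-x_j)^2,\qquad \kappa=|k-m|,\quad\lambda=|k+m-N| ;
\end{equation}
see \cite{HP}. Note that $2r+\kappa+\lambda=N$.
\end{remark}

Let $\T$ be the set of tracial states of $\A$, with the weak$^*$ topology. A \emph{support} is a $C^*$-seminorm $S$ on $\A$ with $S(1)=1$. Supports correspond to nonzero quotients of $\A$, or to nonempty closed subsets of its primitive ideal space. They form a space $\Sp$ under pointwise convergence. Both $\T$ and $\Sp$ are compact and metrizable, and $d$ denotes a metric on either.

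Put $S_x(a):=\|a(x)\|$ for a tuple $x$, and $S_\tau(a):=\|\pi_\tau(a)\|$ for $\tau\in\T$ with GNS representation $\pi_\tau$. Strong convergence to $\tau$ means $(\tau_X,S_X)\to(\tau,S_\tau)$. The spectrum of a self-adjoint $h\in\A$ in the quotient depends continuously on $S$ in the Hausdorff metric. So a large deviation principle for $S_X$ yields one for the spectrum of every self-adjoint polynomial. We call $S$ \emph{matricial} if it is a limit of supports of tuples of projection matrices, of any sizes and ranks.

Fix an infinite set $\mathcal N\subset\N$. Until the end of Section \ref{sec-main}, all limits in $N$ are taken along $\mathcal N$. The \emph{free entropy} of $\tau\in\T$ is
\begin{equation}\label{entropy}
\chi(\tau):=\inf_{O\ni\tau}\ \limsup_{N\to\infty}\frac1{N^2}\log\gamma_N(\tau_X\in O)\in[-\infty,0],
\end{equation}
where $O$ runs over the neighborhoods of $\tau$. It is upper semicontinuous. For $\mathcal N=\N$ it is the free entropy of projections studied in \cite{HU}.

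\begin{definition}\label{def-admissible}
Let $\tau\in\T$.
\begin{itemize}
\item[(i)] $\tau$ is an \emph{equilibrium state} of $V$ if it maximizes $\chi(\mu)-\mu(V)$ over $\mu\in\T$.
\item[(ii)] $\tau$ is \emph{regular} if \eqref{entropy} is unchanged when $\limsup$ is replaced by $\liminf$.
\item[(iii)] $S\in\Sp$ is \emph{admissible} for $\tau$ if, for every $\eps>0$,
\[
\liminf_{N\to\infty}\frac1{N^2}\log\gamma_N\big(d(\tau_X,\tau)<\eps,\ d(S_X,S)<\eps\big)\ge\chi(\tau).
\]
\end{itemize}
\end{definition}

By a diagonal argument, any given $\tau$ becomes regular, with the same entropy, after $\mathcal N$ is replaced by a suitable subset. The admissible supports form a closed set. Admissibility compares norm-microstates with ordinary ones, in the spirit of Voiculescu's comparison of topological free entropy with free capacity \cite{V02}.

Since $\T$ is compact, Laplace's method gives
\begin{equation}\label{laplace}
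\limsup_{N\to\infty}\frac1{N^2}\log\int_{\{\tau_X\in F\}}e^{-N^2\tau_X(V)}d\gamma_N\le\max_{\mu\in F}\big(\chi(\mu)-\mu(V)\big)
\end{equation}
for closed $F\subset\T$. If $\tau$ is regular and $F$ is a neighborhood of $\tau$, the corresponding $\liminf$ is at least $\chi(\tau)-\tau(V)$. Hence, if a regular $\tau$ is the unique equilibrium state of $V$, then for each neighborhood $O$ of $\tau$ there is $c>0$ such that
\begin{equation}\label{concentration}
N^{-2}\log Z_N(V)\to\chi(\tau)-\tau(V),\qquad \prob^V(\tau_X\notin O)\le e^{-cN^2}\ \text{ for large }N.
\end{equation}

We shall use the following classical facts.

\begin{proposition}\label{edwards}
The extreme points of $\T$ are the states for which $\pi_\tau(\A)''$ is a factor. If $f\le g$ are real functions on $\T$ with $|f|,|g|\le c$, and $f$ and $-g$ are convex and upper semicontinuous, then there is a potential $W$ with $\|W\|\le2c$ and
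\[
f(\mu)\le\mu(W)\le g(\mu)\qquad(\mu\in\T).
\]
\end{proposition}

Indeed, $\T$ is a Choquet simplex \cite[Theorem 3.1.18]{Sakai}, so Edwards' theorem \cite[Theorem II.3.10]{Alfsen} gives a continuous affine function between $f$ and $g$. By \cite{CP}, this function is represented by self-adjoint elements whose norms are arbitrarily close to its supremum norm.

\section{Main result}\label{sec-main}

We need three lemmas. The first is where \eqref{assumption} enters.

\begin{lemma}\label{invariant-subspace}
There are $C,\delta>0$ such that, for all large $N$, all $1\le m\le N-1$ and all $0<\eps<1$,
\[
\gamma_N\Big(\max_i\|[E,P_i]\|_2\le\eps\ \text{ for some }E\in G(N,m)\Big)\le C^{N^2}\eps^{2\delta m(N-m)} .
\]
\end{lemma}

\begin{proof}
Fix $E$ and let $P$ be uniform in $G(N,k)$. In the notation of \eqref{jacobi}, we have $\|[E,P]\|_2^2=\frac2N\sum_jx_j(1-x_j)$. Put $y_j=\min\{x_j,1-x_j\}$. If $\|[E,P]\|_2\le3\eps$, then $\sum_jy_j\le9\eps^2N$. So the indicator of this event is at most $\exp(9N^2-N\eps^{-2}\sum_jy_j)$.

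By Jensen's inequality, the integral of \eqref{jacobi} over $[0,1]^r$ is at least
\[
\exp\big(-r(\kappa+\lambda)-\tfrac32r^2\big)\ge e^{-N^2}.
\]
Divide the cube into $2^r$ pieces according to which $x_j$ lie below $1/2$. On a piece with $u$ coordinates below and $v=r-u$ above, discard those factors of \eqref{jacobi} that do not vanish at the corresponding corner of the cube; they are at most $1$. What remains is bounded by Laguerre's integral
\[
\int_{\R_+^u}\prod_{j}y_j^{\kappa}e^{-Ny_j/\eps^2}\prod_{i<j}(y_i-y_j)^2dy
=\Big(\frac{\eps^2}N\Big)^{u(u+\kappa)}\prod_{j=1}^uj!\,(\kappa+j-1)!\le\eps^{2u(u+\kappa)}
\]
times its analogue for $(v,\lambda)$. Therefore
\begin{equation}\label{one-projection}
\operatorname{Prob}\big(\|[E,P]\|_2\le3\eps\big)\le 2^Ne^{10N^2}\max_{u+v=r}\eps^{2u(u+\kappa)+2v(v+\lambda)} .
\end{equation}

To estimate the exponent, label the pairs $\{u,u+\kappa\}=\{n_{10},n_{01}\}$ and $\{v,v+\lambda\}=\{n_{11},n_{00}\}$ so that $n_{10}-n_{01}=m-k$ and $n_{11}-n_{00}=k+m-N$. The four numbers add up to $N$, so $n_{11}+n_{10}=m$ and $n_{11}+n_{01}=k$. With $s=n_{11}/m$ and $t=n_{01}/(N-m)$, we get
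\[
u(u+\kappa)+v(v+\lambda)=m(N-m)\big(s(1-t)+t(1-s)\big),
\]
and $k/N$ lies between $s$ and $t$. If $s,t\le1/2$, the last bracket is at least $\max\{s,t\}\ge k/N$. If $s,t\ge1/2$, it is at least $1-k/N$ by symmetry. Otherwise it is at least $1/2$. So it is always at least $\min\{k,N-k\}/N$.

By Szarek's estimate \cite{Szarek}, $G(N,m)$ has an operator norm $\eps$-net with at most $(C_0/\eps)^{2m(N-m)}$ points, where $C_0$ is universal. Moving $E$ to a point of the net increases the commutators by at most $2\eps$. Now apply \eqref{one-projection} to the independent projections $P_i$ and sum over the net. The lemma follows for any $\delta>0$ with $1+\delta<\sum_i\min\{\alpha_i,1-\alpha_i\}$.
\end{proof}

\begin{lemma}\label{extreme}
For large $N$, $\gamma_N$-almost every $X$ is irreducible. Every $\tau\in\T$ with $\chi(\tau)>-\infty$ is an extreme point of $\T$.
\end{lemma}

\begin{proof}
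For the first assertion, fix $N$ and let $\eps\to0$ in Lemma \ref{invariant-subspace}.

If $\tau$ is not extreme, $\pi_\tau(\A)''$ has a central projection $z$ of trace $\theta\in(0,1)$. Given $\eta>0$, Kaplansky's theorem provides $a\in\A$ with $0\le a\le1$ and $\|\pi_\tau(a)-z\|_2<\eta$. When $\tau_X$ is close enough to $\tau$, we have
\[
\|[a(X),P_i]\|_2\le3\eta,\qquad\|a(X)^2-a(X)\|_2\le4\eta,\qquad|\tr a(X)-\theta|\le2\eta .
\]
The spectral projection $E$ of $a(X)$ for $[1/2,1]$ then satisfies $\|E-a(X)\|_2\le8\eta$. Hence $\|[E,P_i]\|_2\le19\eta$ and $|\tr E-\theta|\le10\eta$. Summing Lemma \ref{invariant-subspace} over the possible ranks gives $\chi(\tau)\le\log C+\delta\theta(1-\theta)\log(19\eta)$ for small $\eta$. Let $\eta\to0$.
\end{proof}

\begin{lemma}\label{interpolation}
Let $c>0$, and let $f:\T\to[0,c]$ be upper semicontinuous and zero at all non-extreme points. Let $\mathcal E$ be a compact set of extreme points such that $f|_{\mathcal E}$ is continuous. Then there is a potential $W$ with $\|W\|\le4c$ and $\mu(W)\ge f(\mu)$ for all $\mu\in\T$. Equality holds on $\mathcal E$, and the inequality is strict at each extreme point outside $\mathcal E$.
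\end{lemma}

\begin{proof}
A nonnegative function that vanishes at all non-extreme points is convex. Let $g$ equal $f$ on $\mathcal E$ and $c$ elsewhere. It is lower semicontinuous, and it is concave by the same observation applied to $c-g$. Proposition \ref{edwards} gives $W_0$ for the pair $f\le g$.

For each extreme $\nu\notin\mathcal E$, it also gives $W_\nu$ for the pair $1_{\{\nu\}}\le1-1_{\mathcal E}$. Since $\T$ is second countable, countably many of the open sets $\{\mu;\ \mu(W_\nu)>0\}$ cover the extreme points outside $\mathcal E$. If they correspond to $\nu_1,\nu_2,\dots$, take $W=W_0+c\sum_j2^{-j}W_{\nu_j}$.
\end{proof}

In the theorem, ``invariant'' refers to simultaneous unitary conjugation, and $\dtv$ is the supremum over events of the difference of probabilities.

\begin{theorem}\label{main}
Assume \eqref{assumption}, and let $\tau\in\T$.
\begin{itemize}
\item[(i)] The state $\tau$ is the unique equilibrium state of some potential if and only if $\chi(\tau)>-\infty$.
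\end{itemize}
Suppose from now on that $\chi(\tau)>-\infty$ and that $\tau$ is regular.
\begin{itemize}
\item[(ii)] Let $\qrob=q_N\gamma_N$ be invariant probability measures under which $\tau_X\to\tau$ in probability. There is a potential $V$ with $\dtv(\prob^V,\qrob)\to0$ if and only if $N^{-2}\log q_N\to-\chi(\tau)$ in $\qrob$-probability.
\item[(iii)] Let $s_N\to\infty$ with $s_N=o(N^2)$, and let $I:\Sp\to[0,\infty]$ be lower semicontinuous. The following are equivalent.
\begin{itemize}
\item[(a)] There is a potential $V$ with unique equilibrium state $\tau$ such that, for all open $O\subset\Sp$ and closed $F\subset\Sp$,
\begin{align}
&\liminf_{N\to\infty}\frac1{s_N}\log\prob^V(S_X\in O)\ge-\inf_OI,\label{lower}\\
&\limsup_{N\to\infty}\frac1{s_N}\log\prob^V(S_X\in F)\le-\inf_FI.\label{upper}
\end{align}
\item[(b)] $\min I=0$, and every $S$ with $I(S)<\infty$ is admissible for $\tau$.
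\end{itemize}
\end{itemize}
When the potential in \textup{(ii)} or \textup{(iii)} exists, it can be chosen with unique equilibrium state $\tau$, and arbitrarily close in norm to any given potential that has $\tau$ as an equilibrium state.
\end{theorem}

Take $s_N=N$, and let $I$ be zero at one point $S$ and infinite elsewhere. We see that every admissible $S$ is the almost sure limit of the supports of a Gibbs ensemble with equilibrium state $\tau$. The necessity argument in Step 4 below gives the converse. In particular, for regular $\tau$ of finite entropy, some potential with unique equilibrium state $\tau$ gives strong convergence to $\tau$ exactly when $S_\tau$ is admissible.

\begin{proof}
We proceed in four steps.

\medskip\noindent
\underline{Step 1. Prescribing the equilibrium state:}
We have $Z_N(V)\ge e^{-N^2\|V\|}$. By \eqref{laplace} with $F=\T$, every equilibrium state therefore has finite entropy.

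Conversely, suppose $\chi(\tau)>-\infty$. By Lemma \ref{extreme}, we may apply Lemma \ref{interpolation} to $f=\max\{\chi-\chi(\tau)+1,0\}$ and $\mathcal E=\{\tau\}$. We get $\tau(W)=1$ and
\[
\chi(\mu)-\mu(W)<\chi(\tau)-1\qquad\text{for all extreme }\mu\ne\tau .
\]
At the other $\mu\neq\tau$ the left side is $-\infty$. This proves (i).

\medskip\noindent
\underline{Step 2. Prescribing the ensemble:}
Let $\tau$ be an equilibrium state of $V_0$; such a $V_0$ exists by Step 1. Adding a constant, we may assume $\tau(V_0)=\chi(\tau)$. Let $\qrob=q_N\gamma_N$ with $q_N$ invariant. Let $G_N\subset\Omega_N$ be invariant Borel sets such that $\qrob(G_N)\to1$ and
\begin{equation}\label{good-set}
\sup_{X\in G_N}\Big(d(\tau_X,\tau)+\big|N^{-2}\log q_N(X)+\chi(\tau)\big|\Big)\to0 .
\end{equation}
Let $c>0$, and let $b_N\to\infty$ with $b_N=o(N^2)$. We claim that there is a potential $V$ with unique equilibrium state $\tau$ such that $\|V-V_0\|\le4c$ and
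\begin{equation}\label{tv}
\dtv(\prob^V,\qrob)\le1-\qrob(G_N)+3e^{-b_N}\qquad\text{for large }N.
\end{equation}

By \eqref{laplace} and \eqref{good-set}, there are $t_N\to0$ such that, for large $N$,
\[
b_N\le t_NN^2,\qquad Z_N(V_0)\le e^{t_NN^2},\qquad\big|N^{-2}\log q_N(X)+\tau_X(V_0)\big|<t_N\quad(X\in G_N).
\]
Almost all tuples are irreducible by Lemma \ref{extreme}. Apply Lusin's theorem and inner regularity on the compact metric space $\Omega_N/U(N)$. This gives disjoint invariant compact sets $K_N\subset G_N$ and $L_N\subset\Omega_N$ of irreducible tuples such that $q_N|_{K_N}$ is continuous and
\begin{equation}\label{lusin}
\qrob(G_N\setminus K_N)\le e^{-b_N},\qquad\gamma_N\big(\Omega_N\setminus(K_N\cup L_N)\big)\le e^{-(\|V_0\|+2t_N)N^2}.
\end{equation}

If $X$ is irreducible, then $\tau_X$ is an extreme point of $\T$, and it determines both $N$ and the unitary orbit of $X$. Thus the images $\hat K_N,\hat L_N$ of $K_N,L_N$ under $X\mapsto\tau_X$ are compact sets of extreme points, and all of them are pairwise disjoint. Discarding finitely many $N$, we may assume that none contains $\tau$ and that $3t_N\le c$. Define
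\[
f(\mu):=\begin{cases}
t_N-N^{-2}\log q_N(X)-\tau_X(V_0)&\text{if }\mu=\tau_X,\ X\in K_N,\\
3t_N&\text{if }\mu\in\hat L_N,\\
0&\text{otherwise.}
\end{cases}
\]
On $\hat K_N$ this function is continuous, with values in $(0,2t_N)$. Because $t_N\to0$, each set $\{f\ge s\}$ with $s>0$ is a finite union of compact sets. So $f$ is upper semicontinuous. By \eqref{good-set}, the sets $\hat K_N$ shrink to $\tau$. Hence $\mathcal E:=\{\tau\}\cup\bigcup_N\hat K_N$ is compact, each $\hat K_N$ is open in $\mathcal E$, and $f|_{\mathcal E}$ is continuous.

Take $W$ from Lemma \ref{interpolation} and put $V=V_0+W$. Then $\tau(W)=0$, and $\mu(W)>0$ for all other extreme $\mu$. Therefore $\tau$ is the unique equilibrium state of $V$.

Consider the multiple $\nu_N:=e^{t_NN^2}e^{-N^2\tau_X(V)}\gamma_N$ of $\prob^V$. It coincides with $\qrob$ on $K_N$. On $L_N$ we have $\tau_X(W)\ge3t_N$, so
\[
\nu_N(L_N)\le e^{-2t_NN^2}Z_N(V_0)\le e^{-b_N}.
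\]
On the rest of $\Omega_N$ we have $\tau_X(W)\ge0$, so its $\nu_N$-measure is at most $e^{-b_N}$ by \eqref{lusin}. Since $\qrob(K_N)\to1$, it follows that $\prob^V(K_N)\ge1-3e^{-b_N}$ for large $N$. The measures $\prob^V$ and $\qrob$ have the same conditional law given $K_N$. Their distance is therefore at most the larger of the two masses outside $K_N$, which proves \eqref{tv}.

\medskip\noindent
\underline{Step 3. The characterization \textup{(ii)}:}
Suppose that $N^{-2}\log q_N\to-\chi(\tau)$ in probability. Let $G_N$ be the set on which the quantity in \eqref{good-set} is at most $\eps_N$, where $\eps_N\to0$ so slowly that $\qrob(G_N)\to1$. Step 2 with $b_N=N$ gives $V$.

Conversely, suppose that $\dtv(\prob^V,\qrob)\to0$. Then $\prob^V(\tau_X\in O)\to1$ for every neighborhood $O$ of $\tau$. Shrinking $O$ and using regularity, we obtain $N^{-2}\log Z_N(V)\to\chi(\tau)-\tau(V)$. So the density $g_N$ of $\prob^V$ satisfies $N^{-2}\log g_N\to-\chi(\tau)$ in $\qrob$-probability. Finally, $\qrob(g_N/2\le q_N\le2g_N)\ge1-3\dtv(\prob^V,\qrob)$, so the same limit holds for $q_N$.

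\medskip\noindent
\underline{Step 4. Large deviations for the supports:}
Assume (a). Taking $F=\Sp$ gives $\min I=0$. If $I(S)<\infty$, then \eqref{lower} and \eqref{concentration} give
\[
\prob^V\big(d(\tau_X,\tau)<\eps,\ d(S_X,S)<\eps\big)\ge e^{-o(N^2)}
\]
for each $\eps>0$. On this event $N^{-2}\log(d\prob^V/d\gamma_N)$ differs from $-\chi(\tau)$ by an amount that tends to zero as $N\to\infty$ and then $\eps\to0$. Hence $S$ is admissible.

Now assume (b). Choose supports $S_1,S_2,\dots$ with $I(S_1)=0$ such that the points $(S_j,I(S_j))$ are dense in $\{(S,I(S));\ I(S)<\infty\}\subset\Sp\times\R$. By admissibility, we can let integers $J_N\to\infty$ so slowly that the invariant sets
\[
A_{N,j}:=\{d(\tau_X,\tau)<1/J_N,\ d(S_X,S_j)<1/J_N\}\qquad(j\le J_N)
\]
satisfy $N^{-2}\log\gamma_N(A_{N,j})\ge\chi(\tau)-1/J_N$, and that
\[
\max_{j\le J_N}s_NI(S_j)=o(N^2),\qquad\log J_N=o(s_N).
\]
By \eqref{entropy}, we then have $N^{-2}\log\gamma_N(A_{N,j})\to\chi(\tau)$ uniformly in $j\le J_N$. Define
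\[
\qrob:=\frac1{c_N}\sum_{j\le J_N}e^{-s_NI(S_j)}\,\gamma_N(\,\cdot\mid A_{N,j}),
\]
where the normalizing constant satisfies $1\le c_N\le J_N$.

If $O$ is open and $S_j\in O$, then $\qrob(S_X\in O)\ge J_N^{-1}e^{-s_NI(S_j)}$ for large $N$. If $F$ is closed and $F_N$ is its closed $1/J_N$-neighborhood, then
\[
\qrob(S_X\in F)\le J_N\exp\Big(-s_N\inf_{F_N}I\Big),
\]
and $\inf_{F_N}I\to\inf_FI$ by compactness and lower semicontinuity. Thus $\qrob$ satisfies \eqref{lower} and \eqref{upper}.

The set $G_N=\bigcup_jA_{N,j}$ has full $\qrob$-measure and satisfies \eqref{good-set}. Step 2 with $b_N=N\sqrt{s_N}$ gives $V$ with $\dtv(\prob^V,\qrob)\le3e^{-b_N}$. Since $b_N/s_N\to\infty$, both bounds pass to $\prob^V$. This proves (a).

The last assertion of the theorem holds because $V_0$ and $c$ were arbitrary in Step 2.
\end{proof}

\section{Free projections}\label{sec-free}

From now on $\mathcal N=\N$. Let $\tau_0$ be the distribution of free projections of traces $\alpha_1,\dots,\alpha_n$, and put $S_0:=S_{\tau_0}$. By \cite{CM}, under $\gamma_N$ we have $(\tau_X,S_X)\to(\tau_0,S_0)$ in probability, for any ranks with these limits. In particular $\tau_0$ is regular, $\chi(\tau_0)=0$, and $\tau_0$ is an equilibrium state of the zero potential. We write $S\vee S'$ for the pointwise maximum of two supports.

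\begin{proposition}\label{free-admissible}
A support $S$ is admissible for $\tau_0$ if and only if it is matricial and $S\ge S_0$.
\end{proposition}

\begin{proof}
If $S$ is admissible, then $(\tau_{X_N},S_{X_N})\to(\tau_0,S)$ for some $X_N\in\Omega_N$. So $S$ is matricial and $|\tau_0|\le S$, which gives $S_0\le S$.

Conversely, a matricial $S\ge S_0$ is a limit of supports $S_0\vee S_Y$ with $Y$ a tuple of projection matrices. It suffices to show that these are admissible. Let $Y$ have size $D$. Take independent uniform $P_i'\in G(N-D,k_i(N)-\operatorname{rank}Y_i)$ and independent Haar unitaries $u_i\in U(N)$. Then $X=(u_i(Y_i\oplus P_i')u_i^*)_i$ has law $\gamma_N$.

Let $\iota:\C^D\to\C^N$ be the inclusion. The isometries $\C^D\to\C^N$ can be covered by $(3/\eps)^{2ND}$ operator norm balls of radius $\eps$, all of the same measure. So the event $\max_i\|u_i\iota-\iota\|\le\eps$ has probability at least $(\eps/3)^{2nND}$. On this event $\|u_i-1\oplus u_i'\|\le3\eps$, where $u_i'$ is the unitary part of the lower right block of $u_i$. Thus $X$ is within $6\eps$ of $Y\oplus(u_i'P_i'u_i'^*)_i$. Conditionally on the $u_i$, the second summand is uniformly distributed, so it converges strongly to $\tau_0$ in probability. Hence every neighborhood of $(\tau_0,S_0\vee S_Y)$ has probability at least $e^{-O(N)}$.
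\end{proof}

Together with Theorem \ref{main}, this lists all large deviation principles for the supports, at speeds $1\ll s_N\ll N^2$, that are compatible with the unique equilibrium state $\tau_0$. We spell out two consequences for the Jacobi matrix $P_1P_2P_1$. Let $\Sigma_0\subset[0,1]$ be the spectrum of $\pi_{\tau_0}(p_1p_2p_1)$. Let $f_N$ be the normalized density \eqref{jacobi} with $(m,k)=(k_1(N),k_2(N))$.

\begin{corollary}
Assume \eqref{assumption} and let $\eps>0$. Each of the following is achieved by a potential $V$ with $\|V\|\le\eps$ whose unique equilibrium state is $\tau_0$.
\begin{itemize}
\item[(i)] Let $1\ll s_N\ll N^2$, and let $J:[0,1]\to[0,\infty]$ be lower semicontinuous and zero on $\Sigma_0$. Then the hitting probabilities
\[
B\longmapsto\prob^V(P_1P_2P_1\text{ has an eigenvalue in }B)
\]
satisfy the large deviation bounds for open and closed $B\subset[0,1]$, with speed $s_N$ and rate function $J$.
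\item[(ii)] Let $\beta>0$. Then the law of the eigenvalues of $P_1P_2P_1$ in $(0,1)$ is at total variation distance $o(1)$ from the $\beta$-Jacobi ensemble with density proportional to $f_N^{\beta/2}$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Choose $2\times2$ tuples $Y(x)$, continuous in $x\in[0,1]$, whose first two entries are rank one projections with $\Tr Y_1(x)Y_2(x)=x$. Put $S(x)=S_0\vee S_{Y(x)}$. Since $0\in\Sigma_0$, the spectrum of $p_1p_2p_1$ for $S(x)$ is $\Sigma_0\cup\{x\}$. Apply Theorem \ref{main}(iii) to
\[
I(S):=\inf\{J(x);\ S(x)=S\}.
\]
If $B$ is open (resp.\ closed), the supports for which this spectrum meets $B$ form an open (resp.\ closed) set. The infimum of $I$ over this set is $\inf_BJ$.

(ii) Put $s=\beta/2$ and $q_N=f_N^{s-1}/\int f_N^s$, viewed as a function of $X$. Under $\qrob=q_N\gamma_N$ the eigenvalues have the required law. Selberg's formula and Stirling's formula give $\log\int f_N^t=O(N\log N)$ for each fixed $t>0$. Hence $\int q_N^{\pm t}d\qrob=e^{o(N^2)}$ for small $t>0$, and $N^{-2}\log q_N\to0$ in $\qrob$-probability by Markov's inequality.

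By concentration of measure on the unitary group \cite[Section 4.4]{AGZ}, each neighborhood $O$ of $\tau_0$ satisfies $\gamma_N(\tau_X\notin O)\le e^{-cN^2}$ for some $c>0$ and large $N$. So $\tau_X\to\tau_0$ under $\qrob$ as well, and Theorem \ref{main}(ii) applies.
\end{proof}

\section{Generic potentials}\label{sec-generic}

We next describe the typical behavior in the sense of Baire. The following lemma shows that any finite-dimensional representation can be inserted at small cost.

\begin{lemma}\label{insertion}
Let $V$ be a potential, let $a\in\A$ be positive and nonzero, and let $\eta>0$. There is $\delta>0$ such that $\prob^V(\tau_X(a)\ge\delta)\ge e^{-\eta N^2}$ for large $N$.
\end{lemma}

\begin{proof}
The algebra $\A$ is residually finite-dimensional \cite{EL}. So there is a tuple $Y$ of some size $D$ with $t:=\tr a(Y)>0$. Choose $\eps\in(0,1)$ such that moving any tuple by at most $2\eps$ in norm changes the value of $a$ by at most $t/2$. For small $\theta>0$, put $\ell=D\lfloor\theta N/D\rfloor$.

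Let $\mathcal U\subset U(N)$ consist of the unitaries $1+v(w-1)v^*$, where $v:\C^{2\ell}\to\C^N$ is an isometry and $w\in U(2\ell)$. Taking nets for $v$ and $w$, we find an $\eps$-net $\mathcal U'\subset\mathcal U$ with at most $(15/\eps)^{8\ell N}$ points. For $u\in U(N)^n$ write $u\cdot X=(u_iP_iu_i^*)_i$; this action preserves $\gamma_N$.

Realize $Q=Y^{\oplus\ell/D}$ on $\C^\ell\subset\C^N$. Given $X\in\Omega_N$, choose subspaces of the range and of the kernel of $P_i$ that have the same dimensions as the range and the kernel of $Q_i$. Some $u_i\in\mathcal U$ carries the former onto the latter. Then $u\cdot X$ has $Q$ as a direct summand. Approximating $u$, we obtain $u'\in(\mathcal U')^n$ with
\[
\tau_{u'\cdot X}(a)\ge\frac{t\ell}{2N}\ge\frac{t\theta}4=:\delta .
\]

The entries of $u'\cdot X-X$ have rank at most $4\theta N$, and $V$ is a norm limit of polynomials. So if $\theta$ is small enough, then $|\tau_{u'\cdot X}(V)-\tau_X(V)|\le\eta/2$ for all $X$ and all $u'\in(\mathcal U')^n$, and also $|\mathcal U'|^n\le e^{\eta N^2/2}$. Consequently
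\[
Z_N(V)\le e^{\eta N^2/2}\sum_{u'}\int_{\{\tau_{u'\cdot X}(a)\ge\delta\}}e^{-N^2\tau_{u'\cdot X}(V)}d\gamma_N\le e^{\eta N^2}Z_N(V)\,\prob^V(\tau_X(a)\ge\delta).\qedhere
\]
\end{proof}

\begin{theorem}\label{generic}
Assume \eqref{assumption}. For every $V$ in a dense $G_\delta$ set of potentials, the following holds. For each nonzero positive $a\in\A$ there are $c,\delta>0$ such that
\begin{equation}\label{fills}
\prob^V(\tau_X(a)\le\delta)\le e^{-cN^2}\qquad\text{for large }N.
\end{equation}
In particular, almost surely $\|b(X)\|\to\|b\|_{\A}$ for all $b\in\A$, and the spectrum of $h(X)$ converges to the spectrum of $h$ in $\A$ for every self-adjoint $h\in\A$.
\end{theorem}

\begin{proof}
Fix $a$, and let $\mathcal O_a$ be the set of potentials for which \eqref{fills} holds with some $c,\delta$. Adding $W$ to $V$ changes probabilities by a factor of at most $e^{2\|W\|N^2}$, so $\mathcal O_a$ is open.

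To see that it is dense, fix $V$ and $\eps>0$. Take $\delta$ from Lemma \ref{insertion} with $\eta=\eps/4$. The set $F=\{\mu;\ \mu(a)=0\}$ is a closed face of $\T$. It is disjoint from
\[
\mathcal E:=\{\mu;\ \mu(a)\ge\delta,\ \chi(\mu)\ge-2\|V\|-\eps\},
\]
which is a compact set of extreme points by Lemma \ref{extreme}. Proposition \ref{edwards} gives $W$ for the pair $1_F\le1-1_{\mathcal E}$, with $\|W\|\le2$.

The closed set $\{\mu;\ \mu(a)\ge\delta,\ \mu(W)\ge1/4\}$ misses $\mathcal E$. By \eqref{laplace}, its $\prob^V$-probability is at most $e^{-\eps N^2}$ for large $N$. Therefore $\prob^V(\tau_X(W)<1/4)\ge\frac12e^{-\eps N^2/4}$, and
\[
Z_N(V+\eps W)\ge\tfrac12e^{-\eps N^2/2}Z_N(V).
\]
By compactness, there is $\delta'>0$ such that $\mu(a)\le\delta'$ implies $\mu(W)\ge3/4$. Hence
\[
\prob^{V+\eps W}(\tau_X(a)\le\delta')\le2e^{-\eps N^2/4},
\]
that is, $V+\eps W\in\mathcal O_a$.

Now intersect the sets $\mathcal O_{(b-1/2)_+}$, where $b$ runs over a countable dense set of positive elements of norm one. For a positive $a$ of norm one, pick such a $b$ with $\|a-b\|<1/4$. Weyl's inequality gives $\tau_X(a)\ge\tau_X((b-1/2)_+)$, so \eqref{fills} holds for $a$. The last assertions follow from the Borel--Cantelli lemma and functional calculus.
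\end{proof}

Each $\mathcal O_a$ is open and dense, so it contains polynomials of arbitrarily small norm. Thus, if a self-adjoint $h$ has a gap in its free spectrum that meets its spectrum in $\A$, an arbitrarily small polynomial potential puts a positive proportion of the eigenvalues of $h(X)$ into that gap.

\section{An equilibrium state without strong models}\label{sec-nonMF}

In Section \ref{sec-free}, outliers could be created or avoided at will. We finish with a state for which they cannot be avoided. The next lemma adapts the construction in Ozawa's proof that the hyperfinite $\mathrm{II}_1$ factor $R$ is not quasidiagonal \cite{Ozawa}. We give a proof because our matrix approximations need not be completely positive.

\begin{lemma}\label{obstruction}
There is a triple $y$ of projections of trace $1/2$ in $R$ such that $S_y$ is not matricial.
\end{lemma}

\begin{proof}
By Margulis and Sullivan, $SO(5)$ has a countable dense subgroup $\Gamma$ with property (T); see \cite[Section 6.4]{BHV}. Thus there are a finite generating set $\Lambda$ and $c>0$ such that $\sum_{g\in\Lambda}|1-u(g)|^2$ has no spectrum in $(0,c^2)$, for every unitary representation $u$. Let $\rho$ be the representation of $\Gamma$ on $\C^5$.

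Choose orthogonal projections $z_j\in R$ of trace $2^{-j-1}$ and unital embeddings $\theta_j:M_5(\C)^{\otimes j}\to z_jRz_j$ for $j\ge0$. Put $\pi(g)=\sum_j\theta_j(\rho^{\otimes j}(g))$. Inside the factor $M_{10}(R)$, the embeddings $\mathrm{id}_5\otimes\theta_j$ and $1_{10}\otimes\theta_{j+1}$ of $M_5(\C)^{\otimes(j+1)}$ have units of the same trace. They are therefore conjugate by a partial isometry. Summing over $j$ gives $w\in M_{10,5}(R)$ with
\[
w^*w=1,\qquad w\,(\rho(g)\otimes\pi(g))=(1_{10}\otimes\pi(g))\,w\qquad(g\in\Gamma).
\]
Let $B\subset R$ be the $C^*$-algebra generated by $\pi(\Lambda)$ and the entries of $w$. We claim that $B$ has no unital embedding into an algebra $\prod_lM_{N_l}(\C)/\bigoplus_lM_{N_l}(\C)$.

Suppose it has one. Lift $\pi(g)$, $g\in\Lambda$, to unitaries $U_g^{(l)}$, and lift $w$ to isometries $w^{(l)}$. For a finite-dimensional unitary representation $\sigma$ of $\Gamma$, put
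\[
\varphi_l(\sigma):=\min_{\|\xi\|=1}\Big(\sum_{g\in\Lambda}\big\|(U_g^{(l)}\otimes\sigma(g))\xi-\xi\big\|^2\Big)^{1/2}.
\]
Then $\varphi_l(\sigma\oplus\sigma')=\min\{\varphi_l(\sigma),\varphi_l(\sigma')\}$. We can fix $l$ with the following three properties:
\begin{itemize}
\item[(1)] $\varphi_l(\sigma)\notin[c/4,c/2]$ for all $\sigma$;
\item[(2)] $\varphi_l(\sigma)\le\varphi_l(\rho\otimes\sigma)+c/4$ for all $\sigma$;
\item[(3)] $\varphi_l(1)<c/4$, where $1$ is the trivial representation.
\end{itemize}
Indeed, for any sequence $\sigma_l$, the unitaries $U_g^{(l)}\otimes\sigma_l(g)$ define a representation of $\Gamma$ modulo norm null sequences. So $\varphi_l(\sigma_l)$ has no limit point in $(0,c)$, and (1) holds for large $l$. Applying $w^{(l)}\otimes1$ to a minimizing vector for $\rho\otimes\sigma$ gives (2) for large $l$. Finally, $\pi$ is trivial on $z_0$, so $\sum_g|1-\pi(g)|^2$ is not invertible. The embedding is injective, so (3) holds for infinitely many $l$.

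Let $\sigma_j$ be the representation on spherical harmonics of degree $j$. It is irreducible for $\Gamma$ by density, its dimension tends to infinity, and $\sigma_j\subset\rho\otimes\sigma_{j+1}$. By (2) we have $\varphi_l(\sigma_{j+1})\le\varphi_l(\sigma_j)+c/4$. Together with (1) and (3), this gives $\varphi_l(\sigma_j)<c/4$ for all $j$.

Regard a minimizing vector $\xi$ as an operator from the space of $\bar\sigma_j$ to $\C^{N_l}$, of Hilbert--Schmidt norm one. The map $\xi\mapsto|\xi|$ is $\sqrt2$-Lipschitz for this norm \cite{AY}. Hence
\[
\sum_{g\in\Lambda}\big\|\bar\sigma_j(g)|\xi|\bar\sigma_j(g)^*-|\xi|\big\|_{\mathrm{HS}}^2<c^2/8 .
\]
By property (T) and Schur's lemma, the squared distance from $|\xi|$ to the scalars is less than $1/8$. That is, $(\Tr|\xi|)^2>\frac78\dim\sigma_j$. But $(\Tr|\xi|)^2\le\operatorname{rank}\xi\le N_l$. This is absurd for large $j$, and the claim follows.

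Let $b_1,\dots,b_m$ be self-adjoint generators of $B$, with $m\geq2$. Let $H\in M_m(B)$ have diagonal entries $b_j$, entries $1$ elsewhere in the first row and column, and all other entries $0$. Rescale it so that $\|H\|<1$. Let $D$ be a diagonal scalar matrix with distinct entries in $(0,1)$. In $M_{2m}(R)\cong R$, put
\[
y_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad
y_2=\begin{pmatrix}D&\sqrt{D-D^2}\\\sqrt{D-D^2}&1-D\end{pmatrix},\quad
y_3=\frac12\begin{pmatrix}1&e^{iH}\\e^{-iH}&1\end{pmatrix}.
\]
These projections have trace $1/2$. The first two generate $M_2(\C)\otimes\C^m$, and the third then yields $H$. So they generate $M_{2m}(B)$. If $S_y$ were matricial, this algebra, and hence $B$, would have an embedding of the kind just excluded.
\end{proof}

\begin{theorem}\label{nonMF}
Let $n=3$ and $\alpha_1=\alpha_2=\alpha_3=1/2$. There is a potential $V$ with a unique equilibrium state $\tau$ such that $S_\tau$ is not matricial. Along a subsequence, $\tau_X\to\tau$ almost surely under $\prob^V$. Moreover, there is a self-adjoint polynomial $h$ with $\|\pi_\tau(h)\|\le1$ such that every sequence of triples of projection matrices converging in distribution to $\tau$ eventually satisfies $\|h(X)\|\ge2$.
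\end{theorem}

\begin{proof}
Let $y$ be as in Lemma \ref{obstruction}, and let $\tau_y$ be its distribution. The matricial supports form a closed set. So there is $\eps\in(0,1)$ such that $S_x$ is not matricial whenever $x$ and $y'$ are triples of projections in a $C^*$-algebra with $S_{y'}=S_y$ and $\max_i\|x_i-y_i'\|\le\eps$.

Since $R$ is hyperfinite, there are $Y_N\in\Omega_N$ with $\tau_{Y_N}\to\tau_y$. Let $B_N\subset\Omega_N$ be the closed operator norm ball of radius $\eps$ around $Y_N$. By Szarek's estimate and homogeneity, $\gamma_N(B_N)\ge e^{-CN^2}$ for some $C$. Let $F$ be the compact set of all limit points of sequences $\tau_{X_N}$ with $X_N\in B_N$. Each neighborhood of $F$ contains $\{\tau_X;\ X\in B_N\}$ for large $N$. By \eqref{laplace} and upper semicontinuity, some $\tau\in F$ has $\chi(\tau)\ge-C$.

In a suitable tracial ultraproduct of matrix algebras, $\tau$ is the distribution of a triple $x=(X_N)$ at distance at most $\eps$ from $y'=(Y_N)$. The trace there is faithful, so $S_x=S_\tau$ and $S_{y'}=S_y$. Thus $S_\tau$ is not matricial.

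Theorem \ref{main}(i) provides $V$. Pass to a subsequence along which $\tau$ is regular and has the same entropy. The entropies of the other states do not increase, so $\tau$ remains the unique equilibrium state. Then \eqref{concentration} gives the almost sure convergence.

Finally, let $h_0$ be a strictly positive element of the ideal $\ker\pi_\tau$. A support $S\ge S_\tau$ with $S(h_0)=0$ must equal $S_\tau$. The matricial supports $S\ge S_\tau$ form a compact set that does not contain $S_\tau$. After rescaling $h_0$, we may therefore assume $S(h_0)\ge4$ on this set. If matrices $X$ converge in distribution to $\tau$, then every limit point of $S_X$ belongs to this set. So any self-adjoint polynomial $h$ with $\|h-h_0\|\le1$ has the required properties.
\end{proof}

\begin{remark}
For a general regular $\tau$ of finite entropy, we do not know whether $S$ is admissible as soon as $(\tau,S)$ is the limit of $(\tau_{X_N},S_{X_N})$ for some $X_N\in\Omega_N$. Nor do we know whether the potential in Theorem \ref{nonMF} can be a polynomial.
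\end{remark}

\end{document}
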